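# How long should each participant be followed? Optimal experimental design and finite-sample inference for long-term treatment effects without surrogacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data can be used to decide whom to recruit into an experiment on a long-term outcome and whom to treat. This paper solves the design problem when the experimenter also decides, period by period, whom to keep following. We assume a bounded outcome, a finite horizon, known per-period costs, and a known target covariate distribution. We impose no surrogacy, Markov, or smoothness condition. The optimal sampling intensity is the square root of the running minimum of a Gittins index. The optimal product of cost and variance is $V^\star=(\int\sqrt{-D'})^2$, where $D(b)$ is the smallest error with which one participant's outcome can be predicted at expected follow-up cost $b$. No adaptive experiment improves on $V^\star$ in the local asymptotic minimax sense, and a single procedure attains it under every law. An explicit rule that uses only the residual variances of the running surrogate index is within a factor of two of the optimum, and no rule of that kind has a better guarantee. Finally, the least expected cost of an interval of half-width $\varepsilon$ that has level $1-\alpha$ under every law is $\log(1/\alpha)(V^\star/\varepsilon^2+L/\varepsilon)$ up to absolute constants, where $L$ is the cost of one complete follow-up. This holds for every law and horizon when $\varepsilon\le1/6$ and $\alpha\le1/20$.

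## 1. Introduction

Much of the expense of a long-term experiment is incurred after recruitment. A firm that studies customer retention keeps each customer in a holdout group for months, and the evaluator of an antipoverty program tracks each household for years. Short-term outcomes arrive throughout this period. For some participants they soon make the final outcome almost certain, while for others the outcome stays in doubt. Following everyone for the same length of time ignores this difference.

Kawato (2026) proposes using an observational sample, through the surrogate index fitted on it, to design the experiment. That paper optimizes recruitment and treatment assignment for a common follow-up period. We ask how precisely a long-term effect can be estimated from a given budget when the length of follow-up is also chosen and may respond to each participant's short-term outcomes.

The difficulty is that a participant who is dropped cannot supply later observations. Sampling intensities must therefore decrease along every possible history. This constraint links all periods, so Neyman allocation cannot be applied one period at a time.

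Our first contribution is the exact solution. At each history, compute the largest expected reduction in prediction variance per unit of expected cost that further follow-up can deliver. This ratio is a Gittins index, and the optimal sampling intensity is the square root of its lowest value so far (Theorem 3.1). The resulting product of cost and variance is

$$
V^\star=\left\{\int_0^L\sqrt{-D'(b)}\,db\right\}^2 .
$$

Here $L$ is the cost of a complete follow-up, and $D(b)$ is the smallest mean squared error for predicting one participant's rescaled outcome at expected cost $b$. Thus one curve determines the value of an arbitrarily complicated surrogate process. The constant $V^\star$ is also the local asymptotic minimax risk per unit of budget over all adaptive experiments, including those that compare participants, suspend their follow-up, and resume it later (Theorem 4.1). With one period, it reduces to the optimal experimental variance in Kawato (2026).

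Our second contribution is a rule that needs no dynamic programming. Let $r_t$ be the residual variance of the outcome given the history at date $t$, and let $c_t$ be the cost of the next period. The intensity

$$
n_t^\circ=\Big(\sum_{j\le t}c_j/r_j\Big)^{-1/2}
$$

is within a factor of two of the optimum for every process and horizon. No rule based on current and past residual variances has a smaller worst-case factor (Theorem 3.2).

Our third contribution concerns learning the design. We prove an oracle inequality for selecting among finitely many candidate designs and forecasts from a sample of complete trajectories (Theorem 5.1). It yields one experiment that attains $V^\star$ under every law, with no rate conditions on nuisance estimates. When the trajectories must come from a pilot, the remainder in the inequality is unavoidable up to logarithmic factors.

Our fourth contribution is a finite-sample characterization of the cost of inference. Suppose the experimenter may tailor the design to a given law but must report an interval that is valid under every law. The least expected cost of half-width $\varepsilon$ at level $1-\alpha$ is

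$$
\log(1/\alpha)\left(\frac{V^\star}{\varepsilon^2}+\frac L\varepsilon\right)
$$

up to absolute constants, for $\varepsilon\le1/6$ and $\alpha\le1/20$ (Theorem 6.1). A confidence sequence with finite-sample validity attains this order.

The gains can be large. In a Gaussian example with horizon $T$, the product of cost and variance is at least $T$ under complete follow-up. It is at least of order $\sqrt T$ under every two-phase design and every design that draws follow-up lengths at baseline. Under $n^\circ$ it is $O(\log^2T)$.

All results assume a bounded outcome, a finite horizon, known costs, and a known target covariate distribution. They concern the cost of follow-up and not calendar time. Without surrogacy, some participants must be followed to the end.

### 1.1 Related literature

Three lines of work are closest. The first uses surrogates to estimate long-term effects (Chen and Ritzwoller, 2023; Kallus and Mao, 2025; Athey et al., 2026). Kawato (2026) brings to this setting the joint choice of covariates and treatment studied by Kato et al. (2024). Du et al. (2026) describe how the efficiency bound varies with a prespecified cutoff for surrogate monitoring. Zhang and van der Laan (2026) adapt treatment probabilities in longitudinal experiments.

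The second is multiphase sampling, which begins with Neyman (1938). The augmented estimator and its variance under a given monotone sampling scheme come from Robins et al. (1994); see also Holcroft et al. (1997). Optimal probabilities for two phases appear in Gilbert et al. (2014), Zrnic and Candès (2024), and Wang et al. (2026). In simulation, Rhee and Glynn (2015) and Kahalé (2020) optimize truncation probabilities that do not depend on the realized path, and Rath et al. (2022) compute state-dependent termination rules by fixed-point iteration. We are not aware of an earlier explicit solution for arbitrarily many history-dependent phases. Armstrong (2026) and Li and Simchi-Levi (2026) give efficiency bounds under adaptive treatment assignment. Our Lemma 4.1 is a follow-up analogue of the average propensity in the latter paper.

The third is optimal stopping. The index is due to Gittins (1979). Our use of its running minimum and of a family of stopping problems follows Whittle (1980), Weber (1992), and Bank and El Karoui (2004). Ma and Tzamos (2023) use the accumulated reciprocal of a supermartingale to obtain competitive rules for a single stopping problem. We borrow that statistic for $n^\circ$ and find its sharp guarantee for the product of cost and variance. Our confidence sequence uses the betting construction of Waudby-Smith and Ramdas (2024).

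### 1.2 Paper organization

Section 2 gives the setting. Section 3 solves the fixed-design problem, and Section 4 extends the bound to adaptive experiments. Section 5 learns the design, Section 6 treats inference, and Section 7 works through an example. Section 8 concludes. Appendix A contains all proofs.

## 2. Setting

This section defines the target parameter and the experiments that we allow.

### 2.1 Data and target parameter

A participant has baseline covariates $X$, treatment $W\in\{0,1\}$, and potential trajectories $(S_1(w),\dots,S_T(w))$. All variables take values in Euclidean spaces. The last entry is the long-term outcome, $Y(w)=S_T(w)\in[0,1]$. The target covariate distribution $F$ is known, and the parameter is $\tau=\mathbb E[Y(1)-Y(0)]$.

Let $P$ be the law obtained by drawing $X\sim F$, assigning $W$ by a fair coin, and setting $S_t=S_t(W)$. Write $H_t=(X,W,S_1,\dots,S_t)$. The model $\mathcal P$ consists of all laws of $H_T$ with this distribution of $H_0$. Expectations without a subscript refer to $P$.

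The rescaled outcome $U=(2W-1)(2Y-1)$ lies in $[-1,1]$ and has mean $\tau$. Define

$$
M_t=\mathbb E[U\mid H_t],\qquad r_t=\operatorname{Var}(U\mid H_t),\qquad v_t=\mathbb E[(M_{t+1}-M_t)^2\mid H_t].
$$

We call $M_t$ the running surrogate index. Orthogonality of its increments gives

$$
r_t=\mathbb E\Big[\sum_{j\ge t}v_j\,\Big|\,H_t\Big].\tag{2.1}
$$

Sums over dates run over $0,\dots,T-1$ unless restricted further.

### 2.2 Experiments

Observing $S_{t+1}$ after $H_t$ costs a known amount $c_t>0$, and $L=\sum_tc_t$. An *experiment* takes a bounded number of steps, where the bound is arbitrary. At each step it uses all earlier data and independent randomization to take one of three actions:

1. recruit a participant whose $H_0$ is drawn from a chosen density relative to its law under $P$, pay $c_0$, and observe $H_1$;
2. select a participant whose current history is $H_t$ with $t<T$, pay $c_t$, and observe $S_{t+1}$;
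3. stop.

The first action covers both covariate sampling and treatment assignment. We maintain the following assumption throughout.

**Assumption 2.1 (Stable trajectories).** Given all earlier data and decisions, each new observation $S_{t+1}$ follows its conditional law given that participant's own history $H_t$.

Observational data serve only to choose the experiment. We never assume that they identify $\tau$.

## 3. Fixed-design efficiency and optimal follow-up

Section 3.1 records the cost and variance of a fixed design. Section 3.2 minimizes their product, and Section 3.3 gives an explicit approximation to the minimizer.

### 3.1 Cost and variance of a fixed design

A *design* is a sequence of finite functions $n_t=n_t(H_t)$ with $n_0\ge n_1\ge\dots\ge n_{T-1}\ge0$. It recruits from the density $n_0/\nu$, where $\nu=\mathbb E n_0$. A participant who reaches date $t\ge1$ is retained for another period with probability $n_t/n_{t-1}$. With the convention $0/0=0$, define

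$$
\mathcal C(n)=\mathbb E\sum_tc_tn_t,\qquad \mathcal V(n)=\mathbb E\sum_t\frac{v_t}{n_t},\qquad V^\star=\inf_{0<\mathcal C(n)<\infty}\mathcal C(n)\mathcal V(n).
$$

Estimation also uses forecasts of $U$. A *plan* $f=(n,m)$ consists of a design that is bounded above and away from zero, together with forecasts $m_t(H_t)\in[-1,1]$ satisfying $m_T=U$. Let $R_t$ indicate that $S_{t+1}$ is observed. With $1/n_{-1}=0$, put

$$
Z=\sum_t\frac{R_t}{n_t}(m_{t+1}-m_t),\qquad \mathsf c_f=\sum_tc_tn_t,\qquad \mathsf e_f=\sum_t\Big(\frac1{n_t}-\frac1{n_{t-1}}\Big)(U-m_t)^2 .
$$

Let $V(f)=\mathbb E\mathsf c_f\cdot\mathbb E\mathsf e_f$. To *run the plan at scale* $s>0$, recruit a binomial number of participants with mean $s\nu$ and report

$$
\widehat\tau=\mathbb Em_0+s^{-1}\sum_iZ_i .
$$

Both $\nu$ and $\mathbb Em_0$ are known because $F$ is known.

**Lemma 3.1 (Cost and variance of a plan).** *Under every $Q\in\mathcal P$, the score $\psi=\mathbb Em_0+\nu Z$ of one recruit has mean $\tau(Q)$ and variance at most $\nu\mathbb E_Q\mathsf e_f$. It satisfies $|\psi|\le1+2\nu/\inf n_{T-1}$, and the recruit's expected cost is $\mathbb E_Q\mathsf c_f/\nu$.*

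*At scale $s$, the estimator $\widehat\tau$ is unbiased, its variance is at most $\mathbb E_Q\mathsf e_f/s$, and the expected cost is $s\mathbb E_Q\mathsf c_f$. If $m=M$, then $V(f)=\mathcal C(n)\mathcal V(n)$.*

This is the standard calculation for augmented weighting. Poor forecasts raise the variance but cause no bias.

### 3.2 Optimal recruitment, assignment, and follow-up

For a price $\lambda\ge0$, set $A_T(\lambda)=0$ and

$$
A_t(\lambda)=v_t-\lambda c_t+\mathbb E[A_{t+1}(\lambda)^+\mid H_t].
$$

This function is continuous in $\lambda$, decreases with slope at most $-c_t$, and equals $r_t\le1$ at zero. It therefore has a unique root $g_t\in[0,1/c_t]$. Equivalently,

$$
g_t=\max_{t<\sigma\le T}\frac{\mathbb E[(M_\sigma-M_t)^2\mid H_t]}{\mathbb E[\sum_{t\le j<\sigma}c_j\mid H_t]},
$$

where $\sigma$ ranges over stopping times. Let $\bar g_t=\min_{j\le t}g_j$. Also define the *prediction curve*

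$$
D(b)=\inf\Big\{\mathbb E(U-M_\sigma)^2:\ \mathbb E\sum_{t<\sigma}c_t\le b\Big\},\qquad 0\le b\le L,
$$

where the infimum is over randomized stopping times with values in $\{0,\dots,T\}$.

**Theorem 3.1 (Optimal design).** *For every $P\in\mathcal P$, the design $n_t^\star=\sqrt{\bar g_t}$ satisfies $\mathcal C(n^\star)=\mathcal V(n^\star)=\sqrt{V^\star}$, and*

$$
\sqrt{V^\star}=\mathbb E\sum_tc_t\sqrt{\bar g_t}=\int_0^L\sqrt{-D'(b)}\,db .
$$

Participants are recruited and assigned in proportion to $\sqrt{g_0}$. They can be dropped only when their index reaches a new low, and they are then retained with probability $(\bar g_t/\bar g_{t-1})^{1/2}$. Because the index looks ahead, the rule keeps a participant through a quiet period that precedes an informative one.

When $T=1$, we have $g_0=r_0/c_0$ and

$$
V^\star=c_0\big\{\mathbb E[\operatorname{sd}(Y(1)\mid X)+\operatorname{sd}(Y(0)\mid X)]\big\}^2 .
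$$

With $c_0=1$ and the surrogate index in place of $Y$, this is the minimum in Theorem 3.2 of Kawato (2026).

### 3.3 A rule based on residual variances

The index $g_t$ depends on when the remaining uncertainty will be resolved. The next result measures how much that knowledge is worth. Define

$$
n_t^\circ=\Big(\sum_{j\le t}\frac{c_j}{r_j}\Big)^{-1/2},
$$

with $n_t^\circ=0$ once some $r_j$ has vanished.

**Theorem 3.2 (Sharp factor of two).**

*(i) For every $P\in\mathcal P$, we have $\mathcal V(n^\circ)\le\sqrt{V^\star}$ and $\mathcal V(n^\circ)\le\mathcal C(n^\circ)\le2\mathcal V(n^\circ)$. In particular,*

$$
\mathcal C(n^\circ)\mathcal V(n^\circ)\le2V^\star .
$$

*(ii) For every $\eta>0$, there are a horizon and a law, with unit costs and $V^\star>0$, under which every design of positive cost of the form $n_t=\varphi_t(r_0,\dots,r_t)$ has $\mathcal C(n)\mathcal V(n)\ge(2-\eta)V^\star$. The functions $\varphi_t$ may depend on the law.*

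For a binary outcome, $r_t=1-M_t^2$. The running surrogate index alone then determines a design that is at least half as efficient as the optimum.

## 4. Efficiency under adaptive experimental design

A general experiment may base one participant's follow-up on the records of all the others. This section shows that doing so does not lower the bound. The first step associates a fixed design with any experiment.

**Lemma 4.1 (Average design).** *For every experiment and every $Q\in\mathcal P$, there is a design $n^Q$ with the following property. Let $G_t(H_{t+1})$ be nonnegative functions. Under $Q$, the expected sum of $G_t$ over all observations that the experiment makes equals $\mathbb E_Q\sum_tn_t^QG_t$. In particular, the expected cost is $\mathbb E_Q\sum_tc_tn_t^Q$.*

Let $\mathcal P_\rho=\{Q\in\mathcal P:Q\ll P,\ |dQ/dP-1|\le\rho\}$ and define

$$
\mathcal R(B,\rho)=\inf\ \sup_{Q\in\mathcal P_\rho}\mathbb E_Q\{\widehat\tau-\tau(Q)\}^2 .
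$$

The infimum is over all estimators and all experiments whose expected cost is at most $B$ throughout $\mathcal P_\rho$. Both may depend on $P$.

**Theorem 4.1 (Bound over all adaptive experiments).** *Fix $P\in\mathcal P$. If $B\to\infty$, $\rho\to0$, and $B\rho^2\to\infty$, then*

$$
B\,\mathcal R(B,\rho)\to V^\star .
$$

The proof constructs a submodel in which no way of spending the budget yields more than about one unit of Fisher information per unit of cost.

## 5. Learning the design and attaining the bound

This section selects a plan from $N_{\mathrm O}$ independent complete trajectories with law $P'\in\mathcal P$. They may come from a pilot, in which case $P'=P$. They may instead be observational records from the target population, with a fair coin attached as $W$ when treatment is unrecorded. Write $\mathbb P_{N_{\mathrm O}}$ for their empirical mean.

Let $\mathcal F$ be a finite set of plans, fixed before these trajectories are seen and normalized so that $\mathbb En_0=1$. For $\eta,\delta\in(0,1)$, put

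$$
J=\left\lceil\frac{\log(L/c_0)}{\log(1+\eta)}\right\rceil,\qquad d=\log\frac{4(J+1)|\mathcal F|}{\delta},\qquad \kappa=\frac{\eta^2N_{\mathrm O}}d .
$$

**Algorithm 5.1 (Selection of a follow-up plan).**

1. **Candidates.** For each $(n,m)\in\mathcal F$ and each $s\in\{(1+\eta)^j:0\le j\le J\}$, form the plan with forecasts $m$ and design $\min\{\kappa,\max(\eta,sn_t)\}$.
2. **Evaluation.** For each candidate $f$, compute
$$
\widehat c_f=(1+\eta)(\mathbb P_{N_{\mathrm O}}\mathsf c_f+\eta L),\qquad \widehat e_f=(1+\eta)(\mathbb P_{N_{\mathrm O}}\mathsf e_f+4/\kappa).
$$
3. **Experiment.** Choose a candidate that minimizes $\widehat c_f\widehat e_f$ and run it at scale $B/\widehat c_f$.

By Lemma 3.1, the resulting estimator is unbiased whatever $P'$ is.

**Theorem 5.1 (Oracle inequality).** *Suppose $N_{\mathrm O}\ge d/\eta$ and $\Lambda^{-1}P'\le P\le\Lambda P'$ for some $\Lambda\ge1$. With probability at least $1-\delta$ over the training trajectories, the experiment has conditional expected cost at most $\Lambda B$, and its estimator has conditional variance at most*

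$$
\frac{\Lambda(1+\eta)^8}{B}\left\{\Lambda^2\min_{f\in\mathcal F}V(f)+\frac{12Ld}{\eta^2N_{\mathrm O}}\right\}.
$$

For a given number of plans, the horizon enters the remainder only through $L$ and through a term of order $\log\log(L/c_0)$ in $d$.

**Corollary 5.1 (Attainment under every law).** *There is a family of experiments and unbiased estimators, indexed by $B$ and not depending on $P$, such that for every $P\in\mathcal P$ the expected cost is at most $(1+o(1))B$ and*

$$
\limsup_{B\to\infty}B\,\mathbb E(\widehat\tau-\tau)^2\le V^\star .
$$

A pilot that uses a fixed share of the budget has $N_{\mathrm O}$ of order $B/L$. The remainder in Theorem 5.1 is then of order $d(L/B)^2$. Without outside data, such a term cannot be avoided.

**Proposition 5.1 (Cost of learning).** *Let $T=2$ and $N=B/L$, and let $k$ be an integer with $1\le k\le N$. There is a family of at most $(8N/k)^k$ laws, each satisfying $V^\star/B\le(c_0/L)k/N^2$, with the following property. Every experiment with expected cost at most $B$ on the family, combined with any estimator, has worst-case mean squared error at least $k/(441N^2)$.*

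Taking one nearly optimal plan for each law in this family gives $d$ of order $k$ up to logarithmic factors. When $c_0$ is small relative to $L$, the error is therefore governed by the remainder and not by $V^\star/B$.

## 6. Time-uniform inference

Section 6.1 constructs a confidence sequence. Section 6.2 shows that, with a suitable plan, its cost is optimal up to absolute constants.

### 6.1 Confidence sequence

Participant $i$ is recruited and followed under a plan that may depend on the observational data and on the records of participants $1,\dots,i-1$. Let $\psi_i$ be the score in Lemma 3.1, and let $\beta_i$ be the bound on $|\psi_i|$ given there. Using the same past information, choose $0\le\lambda_i\le1/\{2(\beta_i+1)\}$. Define

$$
I_k=\Big\{x\in[-1,1]:\ \max_{\pm}\prod_{i\le k}\{1\pm\lambda_i(\psi_i-x)\}<2/\alpha\Big\}.
$$

Each of the two products is monotone in $x$, so $I_k$ is an interval.

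**Proposition 6.1 (Time-uniform coverage).** *Under every $Q\in\mathcal P$, the probability that $\tau(Q)\in I_k$ for all $k\ge1$ is at least $1-\alpha$.*

### 6.2 The cost of a valid interval

Let $B^\star(P,\varepsilon,\alpha)$ be the infimum of the expected cost under $P$ over all experiments and intervals $I$ that meet two requirements:

- under every $Q\in\mathcal P$, the interval contains $\tau(Q)$ with probability at least $1-\alpha$;
- under $P$, its length is at most $2\varepsilon$ with probability at least $1/2$.

The procedure may depend on $P$. This represents an experimenter whose prior data describe the experiment perfectly but who will not rely on them for validity.

**Theorem 6.1 (Finite-sample cost of inference).** *For every horizon, every cost sequence, every $P\in\mathcal P$, $0<\varepsilon\le1/6$, and $0<\alpha\le1/20$,*

$$
\frac1{750}\le\frac{B^\star(P,\varepsilon,\alpha)}{\log(1/\alpha)\,(V^\star/\varepsilon^2+L/\varepsilon)}\le110 .
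$$

*The upper bound is attained by an interval $I_k$ from Section 6.1.*

The bound $V^\star$ thus governs the cost of inference even when the horizon grows with the budget. The term $L/\varepsilon$ is the cost of checking the forecasts. Even if the first surrogate predicts the outcome perfectly under $P$, the expected number of participants followed to the end must be at least of order $\log(1/\alpha)/\varepsilon$.

## 7. An illustration

Suppose a customer has latent profitability $\theta\sim N(0,1)$. For $1\le t<T$, the firm observes $S_t=\theta+\epsilon_t$, where the errors are independent standard normal variables. The outcome $Y=\mathbf 1\{\theta>0\}$ is revealed at date $T\ge2$. Costs equal one, there are no covariates, and both arms have this law.

**Proposition 7.1 (Comparison of designs).** *There is an absolute constant $c>0$ such that, in this example:*

1. *complete follow-up has $\mathcal C\mathcal V\ge T$;*
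2. *every design in which all $n_t$ depend only on $H_0$ has $\mathcal C\mathcal V\ge c\sqrt T$;*
3. *every design that drops participants at only one fixed date has $\mathcal C\mathcal V\ge c\sqrt T$;*
4. *$\mathcal C(n^\circ)\mathcal V(n^\circ)\le16(1+\log T)^2$.*

The rule $n^\circ$ concentrates follow-up on customers whose sign remains uncertain. Giles and Haji-Ali (2019) obtain a similar logarithmic cost in nested simulation with a method built for threshold functionals. Here it follows from a general rule.

## 8. Conclusion

Recruitment, treatment assignment, and follow-up can be optimized together. The optimal design is determined by a Gittins index, and its efficiency is determined by the curve relating individual prediction error to follow-up cost. Residual variances alone recover at least half of that efficiency. Observational data can guide the design while validity rests on randomization.

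We have treated the target covariate distribution as known and have not used observational outcomes for identification. The optimal follow-up rule when a finite observational sample is trusted for part of the trajectory remains open.

## Appendix A. Proofs

Two identities are used repeatedly. Let $w_t(H_t)$ be nonnegative and nondecreasing in $t$, with $w_{-1}=0$. For $m_t\in[-1,1]$, summation by parts gives

$$
\Big|\sum_{j\le t}w_j(m_{j+1}-m_j)\Big|=\Big|\sum_{j\le t}(w_j-w_{j-1})(m_{t+1}-m_j)\Big|\le2w_t .\tag{A.1}
$$

By (2.1) and an exchange of sums,

$$
\mathbb E\sum_t(w_t-w_{t-1})r_t=\mathbb E\sum_tw_tv_t .\tag{A.2}
$$

Equation (2.1) also shows that, on $\{r_t=0\}$, we have $v_j=0$ almost surely for all $j\ge t$.

### A.1 Proof of Lemma 3.1

Put $w_t=1/n_t$ and $\Delta_t=m_{t+1}-m_t$. Generate the complete trajectory before making the retention decisions. Given that trajectory, $R_t$ has mean $n_t/n_0$, and $R_jR_t=R_{\max(j,t)}$. Therefore

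$$
\mathbb E[Z\mid H_T]=\frac{U-m_0}{n_0},\qquad \mathbb E[Z^2\mid H_T]=\frac1{n_0}\sum_{j,t}w_{\min(j,t)}\Delta_j\Delta_t=\frac{\mathsf e_f}{n_0}.
$$

The last equality writes $w_{\min(j,t)}$ as a sum of its increments. The conditional expected cost is $\mathsf c_f/n_0$.

A recruit's trajectory has density $n_0/\nu$ relative to $Q$. Hence $Z$ has mean $\{\tau(Q)-\mathbb Em_0\}/\nu$ and second moment $\mathbb E_Q\mathsf e_f/\nu$, and the expected cost is $\mathbb E_Q\mathsf c_f/\nu$. The bound on $\psi$ follows from (A.1).

A binomial sum of copies of $Z$ with mean count $s\nu$ has variance at most $s\nu$ times the second moment of $Z$. This gives the statements at scale $s$. If $m=M$, then (A.2) gives $\mathbb E\mathsf e_f=\mathcal V(n)$. ∎

### A.2 Proof of Theorem 3.1

Write $\Gamma=\mathbb E\sum_tc_t\sqrt{\bar g_t}$.

**Step 1: cost and variance of $n^\star$.** For $\lambda\ge0$, let

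$$
\Psi(\lambda)=\max_\sigma\mathbb E\sum_{t<\sigma}(v_t-\lambda c_t).
$$

By backward induction, the maximum is attained by $\sigma_\lambda=\min\{t\le T:A_t(\lambda)\le0\}$. This stopping time satisfies $\{t<\sigma_\lambda\}=\{\bar g_t>\lambda\}$.

The function $\Psi$ is convex and Lipschitz, vanishes for large $\lambda$, and has subgradient $-\mathbb E\sum_tc_t\mathbf 1\{\bar g_t>\lambda\}$. Integration gives

$$
\Psi(\lambda)=\mathbb E\sum_tc_t(\bar g_t-\lambda)^+ .\tag{A.3}
$$

Comparing (A.3) with the value of $\sigma_\lambda$ yields

$$
\mathbb E\sum_tv_t\mathbf 1\{\bar g_t>\lambda\}=\mathbb E\sum_tc_t\bar g_t\mathbf 1\{\bar g_t>\lambda\}\qquad(\lambda\ge0).
$$

The two sides are the tail functions of finite measures on $(0,\infty)$, so these measures coincide. Integrate $x^{-1/2}$ against both. Since $g_j=0$ exactly when $r_j=0$, we have $v_t=0$ on $\{\bar g_t=0\}$. It follows that $\mathcal V(n^\star)=\Gamma=\mathcal C(n^\star)$.

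**Step 2: optimality.** For a design $n$ and a level $p>0$, let $\sigma(p)$ be the first date with $n_t\le p$, or $T$ if there is none. Since $n$ is nonincreasing,

$$
\mathcal C(n)+\mathcal V(n)=\int_0^\infty\mathbb E\Big[\sum_{t<\sigma(p)}c_t+p^{-2}\sum_{t\ge\sigma(p)}v_t\Big]dp .
$$

For each $p$, the integrand is minimized over stopping times by $\sigma_{p^2}$. This is the stopping time that $n^\star$ induces at level $p$. Hence

$$
\mathcal C(n)+\mathcal V(n)\ge\mathcal C(n^\star)+\mathcal V(n^\star)=2\Gamma .\tag{A.4}
$$

Apply (A.4) to $sn$ and minimize over $s>0$ to obtain $\mathcal C(n)\mathcal V(n)\ge\Gamma^2$. If $\Gamma>0$, equality holds at $n^\star$. If $\Gamma=0$, all $v_t$ vanish and $V^\star=0$. Thus $V^\star=\Gamma^2$.

**Step 3: the prediction curve.** Give the pair $(t,H_t)$ the measure that weights date $t$ by $c_t$ and draws $H_t$ from $P$. Its total mass is $L$. Let $g^\downarrow$ on $(0,L)$ be the decreasing rearrangement of $\bar g_t$ under this measure.

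Since $\mathbb E(U-M_\sigma)^2=\mathbb Er_0-\mathbb E\sum_{t<\sigma}v_t$, the function $G(b)=\mathbb Er_0-D(b)$ satisfies

$$
\sup_{0\le b\le L}\{G(b)-\lambda b\}=\Psi(\lambda)\qquad(\lambda\ge0).
$$

It is nondecreasing, and randomization makes it concave. By (A.3), the concave nondecreasing function $b\mapsto\int_0^bg^\downarrow$ satisfies the same identity. Concave duality shows that the two functions agree on $(0,L)$. Thus $-D'=g^\downarrow$ almost everywhere, and $\int_0^L\sqrt{-D'}=\Gamma$. ∎

### A.3 Proof of Theorem 3.2

(i) Let $w_t=1/n_t^\circ$ before the first date at which $r_t=0$, and hold $w_t$ constant from that date onward. Those later dates contribute neither cost nor variance. Before that date, $c_t=r_t(w_t^2-w_{t-1}^2)$, so

$$
c_tn_t^\circ=r_t(w_t-w_{t-1})(1+w_{t-1}/w_t).
$$

The last factor lies in $[1,2]$. By (A.2), $\mathcal V(n^\circ)\le\mathcal C(n^\circ)\le2\mathcal V(n^\circ)$.

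For any design $n$, monotonicity gives $n_tw_t^2\le\sum_{j\le t}n_j(w_j^2-w_{j-1}^2)$. Applying (A.2) to the right side gives

$$
\mathbb E\sum_tv_tn_tw_t^2\le\mathbb E\sum_jr_jn_j(w_j^2-w_{j-1}^2)\le\mathcal C(n).
$$

The Cauchy–Schwarz inequality with $n=n^\star$ now yields

$$
\mathcal V(n^\circ)^2=\Big(\mathbb E\sum_tv_tw_t\Big)^2\le\mathcal V(n^\star)\,\mathcal C(n^\star)=V^\star .
$$

(ii) Let $X\in\{1,\dots,T\}$ satisfy $P(X\ge j)=j^{-1/2}$, and let $Y$ be an independent fair bit. Set $S_t=0$ for $t<X$ and $S_t=Y$ for $t\ge X$. Then $r_t=\mathbf 1\{t<X\}$ and $v_t=\mathbf 1\{t=X-1\}$.

The design $n_t=X^{-1/2}\mathbf 1\{t<X\}$ shows that

$$
0<\sqrt{V^\star}\le\mathbb E\sqrt X=\tfrac12\log T+O(1).
$$

A design that depends only on residual variances takes a constant value $a_t$ on $\{X>t\}$. Thus $\mathcal C(n)\ge\sum_ta_tP(X>t)$ and $\mathcal V(n)=\sum_tP(X=t+1)/a_t$. For $j<T$, we have $P(X=j)=\frac12j^{-3/2}+O(j^{-5/2})$. By Cauchy–Schwarz,

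$$
\sqrt{\mathcal C(n)\mathcal V(n)}\ge\sum_{j=1}^T\sqrt{P(X\ge j)P(X=j)}=2^{-1/2}\log T+O(1).
$$

Letting $T\to\infty$ proves the claim. ∎

### A.4 Proofs for Section 4

**Proof of Lemma 4.1.** Let $\pi_t(A)$ be the expected number of times that $S_{t+1}$ is observed after a history $H_t\in A$. The measure $\pi_0$ has a density $n_0^Q$, namely the expected sum of the recruitment densities used.

Suppose $\pi_t$ has density $n_t^Q$ relative to the law of $H_t$ under $Q$. Each decision precedes the observation it produces. By Assumption 2.1, the expected counting measure of the resulting histories $H_{t+1}$ therefore has density $n_t^Q(H_t)$ relative to the law of $H_{t+1}$. This proves the asserted formula at date $t$.

Each resulting history can be extended at most once. Hence $\pi_{t+1}$ is bounded above by this counting measure and has a density $n_{t+1}^Q\le n_t^Q$. Induction completes the proof. ∎

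**Proof of Theorem 4.1.** For the upper bound, use the plan $f=(n^\star+\eta,M)$, for which

$$
V(f)\le\Gamma(\Gamma+\eta L).\tag{A.5}
$$

Run it at scale $B/\{(1+\rho)\mathbb E\mathsf c_f\}$. By Lemma 3.1, throughout $\mathcal P_\rho$ its expected cost is at most $B$ and its risk is at most $(1+\rho)^2V(f)/B$. Let $\rho\to0$ and then $\eta\to0$.

For the lower bound, take any design $n$ and apply (A.4) to $n^\star+sn$. This gives

$$
\mathcal C(n)\ge\mathbb E\sum_t\frac{v_tn_t}{n_t^\star(n_t^\star+sn_t)} .
$$

Monotone convergence as $s\downarrow0$ yields

$$
\mathbb E\sum_t\frac{v_tn_t}{\bar g_t}\le\mathcal C(n).\tag{A.6}
$$

Fix $\xi>0$. Put $w_t=\max(\bar g_t,\xi)^{-1/2}$ and

$$
h_t=\sum_{j<t}w_j(M_{j+1}-M_j).\tag{A.7}
$$

This is a martingale with $h_0=0$, and $|h_t|\le2/\sqrt\xi$ by (A.1). For $|\theta|\le\theta_0=\rho\sqrt\xi/2$, the law $dP_\theta=(1+\theta h_T)\,dP$ belongs to $\mathcal P_\rho$. Its target parameter is

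$$
\tau(P_\theta)=\tau+\theta\Gamma_\xi,\qquad \Gamma_\xi=\mathbb E\sum_tw_tv_t .
$$

The transition at date $t$ has likelihood ratio $(1+\theta h_{t+1})/(1+\theta h_t)$ and score

$$
\frac{w_t(M_{t+1}-M_t)}{(1+\theta h_t)(1+\theta h_{t+1})}.
$$

The likelihood of the experiment is a product of boundedly many such smooth factors, and their scores are martingale differences. Write $n^\theta$ for the average design under $P_\theta$. By Lemma 4.1 and (A.6), the Fisher information is at most

$$
\frac{1+\rho}{(1-\rho)^4}\,\mathbb E\sum_tn_t^\theta w_t^2v_t\le\frac{1+\rho}{(1-\rho)^4}\,\mathcal C(n^\theta)\le\frac{1+\rho}{(1-\rho)^5}B .
$$

For a target that is linear in $\theta$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope divided by the sum of the mean Fisher information and the prior information. The squared-cosine prior on $[-\theta_0,\theta_0]$ has information $\pi^2/\theta_0^2$. Hence

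$$
\mathcal R(B,\rho)\ge\frac{\Gamma_\xi^2}{(1+\rho)(1-\rho)^{-5}B+4\pi^2/(\xi\rho^2)} .
$$

It follows that $\liminf B\mathcal R(B,\rho)\ge\Gamma_\xi^2$. Finally, $\Gamma_\xi\uparrow\mathcal V(n^\star)=\Gamma$ as $\xi\downarrow0$. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 5.1.** First suppose $P'=P$. The sample size condition gives $\kappa\ge\eta$. With $\sigma(p)$ as in Appendix A.2, every plan satisfies

$$
\mathsf e_f=\int_0^\infty(U-m_{\sigma(p)})^2p^{-2}\,dp .
$$

Let $f'$ be the candidate formed from $f$ and $s$. Its stopping time equals $T$ at levels below $\eta$ and zero at levels of at least $\kappa$. Between these levels it agrees with the stopping time of $sn$. Therefore

$$
\mathsf e_{f'}\le\min\{\mathsf e_f/s+4/\kappa,\ 4/\eta\},\qquad \mathsf c_{f'}\le\min\{s\mathsf c_f+\eta L,\ \kappa L\}.\tag{A.8}
$$

Consider a variable $G\in[0,K]$. Bernstein's inequality and the lower-tail bound for nonnegative variables (Boucheron et al., 2013, Chapter 2) show that, with probability at least $1-2e^{-d}$,

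$$
-\sqrt{2Kd\,\mathbb EG/N_{\mathrm O}}\le\mathbb P_{N_{\mathrm O}}G-\mathbb EG\le\sqrt{2Kd\,\mathbb EG/N_{\mathrm O}}+\frac{Kd}{3N_{\mathrm O}} .
$$

By the arithmetic–geometric mean inequality, these bounds imply

$$
\mathbb EG\le(1+\eta)\Big(\mathbb P_{N_{\mathrm O}}G+\frac{Kd}{\eta N_{\mathrm O}}\Big),\qquad \mathbb P_{N_{\mathrm O}}G\le(1+\eta)\mathbb EG+\frac{Kd}{\eta N_{\mathrm O}} .
$$

With probability at least $1-\delta$, they hold for the cost and the error of every candidate. By (A.8), the term $Kd/(\eta N_{\mathrm O})$ is $\eta L$ for costs and $4/\kappa$ for errors. On this event, $\widehat c$ and $\widehat e$ bound the corresponding expectations. The selected experiment therefore has expected cost at most $B$ and variance at most $\min_{f'}\widehat c_{f'}\widehat e_{f'}/B$.

Fix $f\in\mathcal F$. Since $c_0\le\mathbb E\mathsf c_f\le L$, some grid value $s$ satisfies $L\le s\mathbb E\mathsf c_f\le(1+\eta)L$. For the corresponding candidate, (A.8) gives

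$$
\widehat c_{f'}\le(1+\eta)\{(1+\eta)^2+2\eta\}\,s\mathbb E\mathsf c_f\le(1+\eta)^5s\mathbb E\mathsf c_f
$$

and

$$
\widehat e_{f'}\le(1+\eta)^2(\mathbb E\mathsf e_f/s+12/\kappa).
$$

Their product is at most $(1+\eta)^8\{V(f)+12L/\kappa\}$. This proves the result for $P'=P$.

In general, apply this argument under $P'$. Passing to $P$ multiplies the expected cost and the variance bound by at most $\Lambda$ each. The value of $V(f)$ under $P'$ is at most $\Lambda^2$ times its value under $P$. ∎

**Proof of Corollary 5.1.** For each history space, fix a countable algebra that generates its Borel sets. Consider plans whose forecasts are rational simple functions on these algebras and whose designs are running minima of positive rational simple functions. Normalize them so that $\mathbb En_0=1$, which leaves $V(f)$ unchanged. This family is countable and does not depend on $P$.

Under any $P$, the unnormalized plans approximate $(n^\star+\eta,M)$ in probability, with designs confined to a fixed compact subinterval of $(0,\infty)$. Bounded convergence and (A.5) show that the infimum of $V(f)$ over the family is at most $V^\star$.

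Take a pilot of $N_{\mathrm O}=\lfloor\sqrt B\rfloor$ complete trajectories. Apply Algorithm 5.1 to the first $N_{\mathrm O}$ plans, with $\eta=N_{\mathrm O}^{-1/4}$ and $\delta=N_{\mathrm O}^{-2}$. Then $d=O(\log N_{\mathrm O})$, and the variance bound in Theorem 5.1 is at most $\{V^\star+o(1)\}/B$.

On the exceptional event, (A.8) and $\kappa/\eta\le N_{\mathrm O}$ bound the conditional cost by $BN_{\mathrm O}$ and the conditional variance by $16LN_{\mathrm O}/B$. After multiplication by $\delta$, these are $o(B)$ and $o(1/B)$. The pilot also costs $o(B)$. ∎

**Proof of Proposition 5.1.** Put $a=\lceil6N/k\rceil$, so that $6N\le ka\le7N$. Let $S_1$ be uniform on $ka$ cells, arranged in $k$ blocks of size $a$. Each block has at most one marked cell. Set $Y=1$ exactly when $W=1$ and $S_1$ is marked.

There are $(a+1)^k\le(8N/k)^k$ such laws. Under each, $\tau$ is the fraction of marked cells and $r_1=0$. Theorem 3.1 gives $V^\star=c_0\tau(1-\tau)\le c_0k/N$, which is the stated bound on $V^\star/B$.

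Use a prior under which the blocks are independent. A block is unmarked with probability $1/2$ and otherwise has a uniformly located mark. A complete follow-up inspects at most one cell, so the expected number of inspections is at most $N$. The posterior is a product over blocks, because the likelihood depends on the marks only through the inspected cells.

After $j$ distinct unsuccessful inspections of a block, the posterior probability that it contains a mark is $(a-j)/(2a-j)$. A new inspection succeeds with probability $1/(2a-j)\le1/a$. Thus the expected number of marks found is at most $N/a$. The expected number of blocks with more than $a/2$ inspected cells is at most $2N/a$.

On average, at least $k-3N/a\ge k/2$ blocks are in neither group. In each of them the posterior probability of a mark lies in $[1/3,1/2]$, so the indicator of a mark has posterior variance at least $2/9$. The Bayes risk is at least

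$$
\frac k2\cdot\frac29\cdot\frac1{(ka)^2}\ge\frac k{441N^2}.\qquad∎
$$

### A.6 Proofs for Section 6

**Proof of Proposition 6.1.** At $x=\tau(Q)$, both products are nonnegative martingales with initial value one, by Lemma 3.1. Ville's inequality shows that each ever reaches $2/\alpha$ with probability at most $\alpha/2$. ∎

**Proof of Theorem 6.1, upper bound.** Use the forecasts $M$ and the design $n=1+Ln^\star/\Gamma$, or $n=1$ if $\Gamma=0$. Then $\nu\ge1$, $\mathcal C(n)\le2L$, and $\mathcal V(n)\le V^\star/L$. By Lemma 3.1, each participant costs at most $2L/\nu$ in expectation, and

$$
\operatorname{Var}\psi\le\nu V^\star/L,\qquad \beta+1\le4\nu .
$$

Take the constant bet $\lambda=\{4\operatorname{Var}\psi/\varepsilon+4(\beta+1)\}^{-1}$ and put $y=\lambda(\psi-\tau+\varepsilon)$. Then $|y|\le1/2$, so $(1+y)^{-1}\le1-y+2y^2$. Consequently,

$$
\mathbb E(1+y)^{-1}\le1-\lambda\varepsilon+2\lambda^2(\operatorname{Var}\psi+\varepsilon^2)\le1-\lambda\varepsilon/2 .
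$$

Let $k=\lceil2\log(8/\alpha)/(\lambda\varepsilon)\rceil$. By Markov's inequality, $\prod_{i\le k}(1+y_i)<2/\alpha$ with probability at most $1/4$. Outside this event, $I_k$ contains no $x\le\tau-\varepsilon$. The same argument applies to $x\ge\tau+\varepsilon$. Hence $I_k$ has length at most $2\varepsilon$ with probability at least $1/2$.

The expected cost is at most

$$
\frac{2Lk}\nu\le2L+\log(8/\alpha)\Big(\frac{16V^\star}{\varepsilon^2}+\frac{64L}\varepsilon\Big).
$$

Since $\log(8/\alpha)\le1.7\log(1/\alpha)$ and $\log(1/\alpha)/\varepsilon\ge2$, the upper bound follows.

**Proof of Theorem 6.1, lower bound.** Consider a procedure that meets both requirements. Let $n$ be its average design under $P$, and let $B=\mathcal C(n)$.

The event that $I$ contains $\tau$ and has length at most $2\varepsilon$ has probability at least $1/2-\alpha$ under $P$. It has probability at most $\alpha$ under any $Q\in\mathcal P$ with $|\tau(Q)-\tau|\ge3\varepsilon$. Write $P_t$ and $Q_t$ for the conditional laws of $S_{t+1}$ given $H_t$. The chain rule, Lemma 4.1, and the data-processing inequality give

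$$
\mathbb E\sum_tn_t\operatorname{KL}(P_t\Vert Q_t)\ge\Big(\frac12-\alpha\Big)\log\frac1\alpha-\log2\ge\ell,\qquad \ell=\frac15\log\frac1\alpha .\tag{A.9}
$$

We apply (A.9) to two alternatives.

For the first, alter only the last transition. With probability $3\varepsilon$, replace $Y$ by the value that makes $U=-1$ if $\tau\ge0$, and $U=1$ otherwise. The target moves by at least $3\varepsilon$. The last conditional divergence is at most $-\log(1-3\varepsilon)\le6\varepsilon$. Hence

$$
B\ge L\,\mathbb En_{T-1}\ge\frac{\ell L}{6\varepsilon}.\tag{A.10}
$$

If $V^\star<24\varepsilon L$, this already gives $B\ge\ell V^\star/(144\varepsilon^2)$.

For the second alternative, suppose $V^\star\ge24\varepsilon L$. The design $\tilde n=n+B/L$ has cost $2B$, so $\mathcal V(\tilde n)\ge V^\star/(2B)$. Define $h_t$ by (A.7) with $w_t=1/\tilde n_t$, and put $\theta=3\varepsilon/\mathcal V(\tilde n)$. By (A.1),

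$$
|\theta h_t|\le\frac{6\varepsilon B}{V^\star}\cdot\frac{2L}B\le\frac12 .
$$

Thus $dQ=(1+\theta h_T)\,dP$ defines a law in $\mathcal P$ with $\tau(Q)=\tau+3\varepsilon$.

Let $z=(1+\theta h_{t+1})/(1+\theta h_t)$, which has conditional mean one given $H_t$. Since $-\log z\le1/z-1$,

$$
\operatorname{KL}(P_t\Vert Q_t)\le\mathbb E[(z-1)^2/z\mid H_t]\le4\theta^2w_t^2v_t .
$$

Substituting in (A.9) and using $n_t\le\tilde n_t$ gives

$$
\ell\le4\theta^2\mathcal V(\tilde n)=\frac{36\varepsilon^2}{\mathcal V(\tilde n)}\le\frac{72\varepsilon^2B}{V^\star}.
$$

In both cases $V^\star/\varepsilon^2\le144B/\ell$. Together with (A.10), this gives $V^\star/\varepsilon^2+L/\varepsilon\le150B/\ell$. ∎

### A.7 Proof of Proposition 7.1

For $t<T$, put $\zeta_t=(S_1+\dots+S_t)/\sqrt{t+1}$, which has law $N(0,t)$. With $\Phi$ the standard normal distribution function,

$$
r_t=4\Phi(\zeta_t)\Phi(-\zeta_t)\le2e^{-\zeta_t^2/2}.
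$$

In particular, $r_t$ is independent of $W$. Considering the event $|\zeta_t|\le1$ for the lower bound, and a Gaussian integral for the upper bound, gives an absolute constant $c'>0$ such that

$$
c'(t+1)^{-1/2}\le\mathbb Er_t\le\mathbb E\sqrt{r_t}\le2(t+1)^{-1/2}.
$$

For part 1, $r_0=1$, so $\mathcal C\mathcal V=T\,\mathbb En_0\,\mathbb En_0^{-1}\ge T$.

For part 2, $\mathcal C\ge T\,\mathbb En_{T-1}$ and $\mathcal V\ge\mathbb Er_{T-1}\,\mathbb En_{T-1}^{-1}$. Their product is at least $c'\sqrt T$.

For part 3, let $t\in\{1,\dots,T-1\}$ be the date at which participants are dropped. By Cauchy–Schwarz,

$$
\sqrt{\mathcal C\mathcal V}\ge\sqrt{t(1-\mathbb Er_t)}+\sqrt{T-t}\;\mathbb E\sqrt{r_t}.
$$

Since $\mathbb Er_t\le\mathbb Er_1<1$, the right side is at least a constant multiple of $\sqrt t+\sqrt{(T-t)/t}$. This is at least a constant multiple of $T^{1/4}$.

For part 4, the power mean inequality gives $n_t^\circ\le(t+1)^{-3/2}\sum_{j\le t}\sqrt{r_j}$. Hence $\mathbb En_t^\circ\le4/(t+1)$ and $\mathcal C(n^\circ)\le4(1+\log T)$. Theorem 3.2 gives $\mathcal V(n^\circ)\le\mathcal C(n^\circ)$. ∎

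## References

Armstrong, T. B. (2026). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726. First circulated in 2022.

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2026). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, 93, 2284–2312.

Bank, P., and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 32, 1030–1067.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, J., and Ritzwoller, D. M. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237, 105545.

Du, Z., Kong, W., and Li, W. (2026). Efficient causal survival inference under limited surrogate monitoring. arXiv:2611.00553.

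Gilbert, P. B., Yu, X., and Rotnitzky, A. (2014). Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials. *Statistics in Medicine*, 33, 901–917.

Giles, M. B., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 497–525.

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41, 148–177.

Holcroft, C. A., Rotnitzky, A., and Robins, J. M. (1997). Efficient estimation of regression parameters from multistage studies with validation of outcome and covariates. *Journal of Statistical Planning and Inference*, 65, 349–374.

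Kahalé, N. (2020). Randomized dimension reduction for Monte Carlo simulations. *Management Science*, 66, 1421–1439.

Kallus, N., and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B*, 87, 480–509.

Kato, M., Oga, A., Komatsubara, W., and Inokuchi, R. (2024). Active adaptive experimental design for treatment effect estimation with covariate choice. *International Conference on Machine Learning*.

Kawato, K. (2026). Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595.

Li, J., and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Ma, M., and Tzamos, C. (2023). Buying information for stochastic optimization. *International Conference on Machine Learning*.

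Neyman, J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 33, 101–116.

Rath, A., Grittmann, P., Herholz, S., Weier, P., and Slusallek, P. (2022). EARS: Efficiency-aware Russian roulette and splitting. *ACM Transactions on Graphics*, 41(4).

Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026–1043.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 846–866.

Wang, S., Zhang, W., Yang, L., and Li, K. (2026). Adaptive sampling of costly outcomes in randomized clinical trials. arXiv:2609.36387.

Waudby-Smith, I., and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86, 1–27.

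Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1024–1033.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42, 143–149.

Zhang, W., and van der Laan, M. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.

Zrnic, T., and Candès, E. J. (2024). Active statistical inference. *International Conference on Machine Learning*.
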